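# Sample and Aggregate by Noisy Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the sample-and-aggregate theorem of Nissim, Raskhodnikova and Smith. The theorem says that a black-box function can be released efficiently with pure differential privacy, and with small expected error on every database where random samples approximate it well. We keep the sampling step and aggregate by binary search. Each comparison is decided by a majority of votes, and each vote is either a fair coin or one bit computed from a fresh sample. Privacy follows by multiplying the probabilities of the votes, and accuracy follows from the usual invariant of binary search. The proof needs no sensitivity analysis, no exponential mechanism and no control of the overlap between samples. It also gives a better error bound than the original.

**Keywords:** differential privacy, sample and aggregate, randomized response, binary search.

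## 1 Introduction

An agency that holds sensitive data may be asked to run a program it does not understand. It then has no useful bound on how much one person's record can affect the answer, and so it cannot choose a useful amount of noise in advance. Nissim, Raskhodnikova and Smith [13] proposed *sample and aggregate* for this situation: run the program on small random samples of the database, and combine the results privately. Their main theorem guarantees an accurate answer on any database where most samples give an accurate answer.

Their proof has several layers. They bound the number of samples in which any individual appears. They combine the results with an aggregation function called the center of attention, and construct a smooth upper bound on its local sensitivity. Finally, they show that heavy-tailed noise scaled to such a bound preserves privacy.

**One Bit per Sample.** These layers become unnecessary if each sample is used to answer a single yes-or-no question. A sample containing a $1/m$ fraction of the database misses a given individual with probability $1-1/m$. Its answer, mixed with a fair coin, therefore costs only $2/m$ in privacy. We can afford $\epsilon m/2$ such answers, and this is enough to find every coordinate of the output by binary search.

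Below we state the theorem and discuss earlier work. The proof is in Section 2.

### 1.1 Privacy and Approximation

**Notation.** A database is a vector $x\in D^n$, and two databases are *neighbors* if they differ in one entry. Given a parameter $1\le m\le n$, we write $U$ for a uniformly random subset of $\{1,\dots,n\}$ of size $n/m$ (rounded down if necessary), and $x|_U$ for the restriction of $x$ to $U$. The coordinates of a function $f:D^*\to\mathbb R^d$ are $f_1,\dots,f_d$.

**Definition 1.1** (Differential Privacy [5])**.** *A mechanism $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(x)\in\mathcal S]\le e^{\epsilon}\Pr[\mathcal A(y)\in\mathcal S]$ for all neighbors $x,y$ and all sets $\mathcal S$ of outputs.*

**Definition 1.2** (Approximation by Samples [13])**.** *Samples of size $n/m$ approximate $f$ within accuracy $r$ on $x$ if*
$$\Pr_U\big[\,\|f(x|_U)-f(x)\|_1\le r\,\big]\ge \tfrac34 .$$

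### 1.2 The Sample-and-Aggregate Theorem

**Theorem 1.3** (Main; Theorem 4.2 of [13])**.** *Let $f:D^*\to\mathbb R^d$ be efficiently computable, and let its range have $L_1$ diameter $\Lambda$. Suppose that $m=\omega(\log^2 n)$ and $2d/\sqrt m<\epsilon=O(1)$. There is an efficient, $\epsilon$-differentially private sample-and-aggregate mechanism $\mathcal A$ with the following property. Whenever samples of size $n/m$ approximate $f$ within accuracy $r$ on $x$, every coordinate $j$ satisfies*
$$\mathbb E\,|\mathcal A_j(x)-f_j(x)|\;\le\; O\!\left(\frac r\epsilon\right)+\frac{\Lambda}{\epsilon}\,e^{-\Omega(\epsilon\sqrt m/d)} .$$

The mechanism is not told $r$, and it is private on all databases. The condition $\epsilon=O(1)$ is implicit in [13], whose proof takes $\epsilon<1$. We show in Section 3 that the theorem is false without it.

The bound we actually prove, for all $\epsilon>0$ and all $m$, is
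$$\mathbb E\,|\mathcal A_j(x)-f_j(x)|\;\le\; r+5\Lambda e^{-k/32},\qquad\text{where } k=\left\lfloor\sqrt{\frac{\epsilon m}{2d}}\right\rfloor. \tag{1}$$
This removes both factors of $1/\epsilon$, and improves the exponent by a factor of order $\sqrt{d/\epsilon}$.

As in [13], the theorem is proved by instantiating the framework with a particular aggregation step. Ours is different from theirs, and we make no claim about the center of attention. We also do not treat the analogues for other metrics, such as the Wasserstein distance, that [13] discusses alongside the theorem.

### 1.3 Earlier Aggregations and the Sources of the Proof

The simplest earlier approach we know splits the database into disjoint blocks, rounds the values of $f$ to a grid, and selects an approximate median with the exponential mechanism [12]. Feldman and Steinke [6] analyze it for i.i.d. data, building on Smith [15]. To obtain Theorem 1.3 this way, one needs the privacy, accuracy and efficient implementation of that median, and composition over the coordinates. One must also deal with the fact that the blocks of a *fixed* database are dependent. Markov's inequality gives only a constant failure probability, which is too weak for the expected error. One remedy is a concentration inequality for random partitions, such as the one Frankl and Kupavskii [7] prove using eigenvalues of Kneser graphs. Another is to draw independent samples and condition on small overlap, as in [13].

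Our proof has none of these steps. The samples are independent and may overlap arbitrarily, since their randomness is part of what provides privacy. Its only tool is a binomial tail bound, proved in two lines in Appendix A.

The ingredients are known. The closest mechanism is Blanc's [2], which finds approximate medians for adaptive data analysis by binary search, with majority votes computed on subsamples. It adds no noise to the votes, and its guarantee concerns generalization rather than privacy. Binary search with randomized response [17] appears in the local model of privacy in the work of Cyphers and Veeramachaneni [3], Gaboardi, Rogers and Sheffet [9], and Fukuchi et al. [8]; the last of these also bounds the expected error. Our mechanism is such a search, with samples playing the role of users. The privacy of one vote is an instance of amplification by sampling [10], and we prove it with the calculation that Dagan and Feldman [4] use to make stable predictions private. Our contribution is the observation that this combination proves Theorem 1.3 in full.

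Other work improves on sample and aggregate in different directions, through approximately private clustering [14] or by evaluating $f$ on larger subsets of the data [1,11,16]. We use none of these results.

## 2 Aggregating by Noisy Votes

### 2.1 A Motivating Example: One Comparison

Suppose that we draw one sample and report whether $f_j(x|_U)\ge t$. Changing one record changes the probability of each answer by at most $1/m$. Differential privacy, however, requires a bound on the *ratio* of these probabilities.

**Example 1.** Let $f$ be the maximum of a list of bits, and let $t=1/2$. The answer "yes" has probability $0$ on the all-zero database, and probability about $1/m$ on each of its neighbors. Now replace the answer by a fair coin half of the time. Both answers then have probability at least $1/4$, so the small additive change is also a small multiplicative change. ◇

### 2.2 The Mechanism

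Let $a$ be the value of $f$ on a fixed database that does not depend on the input. Let $k$ be as in (1), and set $h_i=2^{-i}\Lambda$.

> **Procedure** $\mathrm{Vote}_x(j,t)$.
> With probability $1/2$, return a uniformly random sign. Otherwise, draw a fresh sample $U$, and return $+1$ if $f_j(x|_U)\ge t$ and $-1$ if not.

> **Algorithm 1:** $\mathcal A(x)$. For each coordinate $j=1,\dots,d$:
>
> 1. Set $t_0=a_j$.
> 2. In round $i=1,\dots,k$, make $k$ independent calls to $\mathrm{Vote}_x(j,t_{i-1})$. If their sum is positive, set $t_i=t_{i-1}+h_i$. Otherwise set $t_i=t_{i-1}-h_i$.
> 3. Output $\mathcal A_j(x)=t_k$.

The algorithm takes exactly $dk^2\le\epsilon m/2$ votes. The samples do not depend on the thresholds, so they can all be drawn and evaluated before the search begins. Thus $\mathcal A$ is a sample-and-aggregate mechanism: it sees $x$ only through the values of $f$ on independent samples of size $n/m$.

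### 2.3 The Votes are Private

**Lemma 2.1.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Let $x,y$ be neighbors, and run $\mathrm{Vote}_x(j,t)$ and $\mathrm{Vote}_y(j,t)$ with the same randomness. They can disagree only if a sample is drawn and it contains the index where $x$ and $y$ differ. This has probability at most $\frac1{2m}$. Each sign $b$ is returned with probability at least $\frac14$, so
$$\Pr[\mathrm{Vote}_x(j,t)=b]\;\le\;\Pr[\mathrm{Vote}_y(j,t)=b]+\frac1{2m}\;\le\;\Big(1+\frac2m\Big)\Pr[\mathrm{Vote}_y(j,t)=b].$$

The arguments $(j,t)$ of each call are determined by the earlier votes. Hence the probability of any given sequence of votes is a product of $dk^2$ such probabilities, with the same arguments for $x$ and for $y$. The ratio of the two products is at most $(1+2/m)^{dk^2}\le e^{\epsilon}$. The votes determine the output, so summing over the sequences whose output lies in $\mathcal S$ proves the lemma. □

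### 2.4 The Search is Accurate

Far from the target, the majority almost always points the right way. Near the target it may point either way, but then either step is harmless.

**Lemma 2.2.** *Suppose that $\Pr_U[\,|f_j(x|_U)-c|\le r\,]\ge\frac34$ for some real number $c$. Then*
$$\mathbb E\,|\mathcal A_j(x)-c|\le r+5\Lambda e^{-k/32}.$$

*Proof.* Say that round $i$ *errs* if $|t_{i-1}-c|>r$ and its step is directed away from $c$. Condition on the earlier rounds. If $|t_{i-1}-c|>r$, then all of $[c-r,c+r]$ lies strictly on one side of $t_{i-1}$. Each vote then independently points toward $c$ with probability at least $\frac12\cdot\frac12+\frac12\cdot\frac34=\frac58$. By Fact A.1, each round errs with probability at most $e^{-k/32}$.

We claim that if none of the first $i$ rounds errs, then
$$|t_i-c|\le r+h_i. \tag{2}$$
For $i=0$, some value of $f_j$ is within $r$ of $c$, and every value of $f_j$ is within $\Lambda=h_0$ of $t_0$. For the inductive step, there are two cases. If $|t_{i-1}-c|\le r$, then a step of length $h_i$ in either direction gives (2). Otherwise, the step goes toward $c$ from a distance of at most $r+2h_i$. It ends within $r+h_i$ of $c$, whether or not it passes $c$.

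If no round errs, the final error is therefore at most $r+h_k$. If round $i$ is the first to err, then $|t_{i-1}-c|\le r+2h_i$ by (2). Steps $i,\dots,k$ have total length at most $2h_i$, so the final error is at most $r+4h_i$. Consequently,
$$\mathbb E\,|t_k-c|\;\le\; r+h_k+\sum_{i=1}^k4h_i\,e^{-k/32}\;\le\; r+5\Lambda e^{-k/32}.\qquad\square$$

### 2.5 Using the Votes: Proof of Theorem 1.3

Privacy is Lemma 2.1. The mechanism is efficient, since it takes at most $\epsilon m/2$ votes, and each needs at most one evaluation of $f$ and one comparison. The $L_1$ norm bounds every coordinate, so Lemma 2.2 applies with $c=f_j(x)$ and gives (1).

It remains to write (1) in the form of the theorem. Let $C\ge1$ be a constant with $\epsilon\le C$. The hypothesis $\epsilon>2d/\sqrt m$ gives $k\ge\lfloor m^{1/4}\rfloor\ge1$. Hence $k\to\infty$ with $n$, and
$$k\;\ge\;\frac12\sqrt{\frac{\epsilon m}{2d}}\;=\;\sqrt{\frac{d}{8\epsilon}}\cdot\frac{\epsilon\sqrt m}{d}\;\ge\;\frac1{3\sqrt C}\cdot\frac{\epsilon\sqrt m}{d}.$$
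For large $n$ we have $5e^{-k/64}\le1/C\le1/\epsilon$, and so
$$r+5\Lambda e^{-k/32}\;\le\;\frac{Cr}{\epsilon}+\frac\Lambda\epsilon\exp\!\Big(-\frac{1}{192\sqrt C}\cdot\frac{\epsilon\sqrt m}{d}\Big).$$
This proves Theorem 1.3. □

## 3 Consequences and the Range of $\epsilon$

The better exponent in (1) allows samples that are larger by a factor of $d$ than those in Corollary 4.3 of [13].

**Corollary 3.1.** *Fix $\epsilon>0$. If samples of size $o\big(n/(d\log^2n)\big)$ approximate $f$ within accuracy $r$ on $x$, then Algorithm 1, run with that sample size, has expected error at most $r+\Lambda n^{-\omega(1)}$ in each coordinate.*

*Proof.* Here $m=\omega(d\log^2n)$, so $k=\omega(\log n)$. Apply (1). □

**Remark 1.** Lemma 2.2 allows any center $c$. It therefore also gives the variant in Remark 1 of [13], where the sample values concentrate around a point other than $f(x)$.

Finally, we check that the condition $\epsilon=O(1)$ belongs to the theorem and is not a limitation of our proof.

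**Proposition 3.2.** *For any constants $K,\gamma>0$, Theorem 1.3 with the error bound $Kr/\epsilon+(\Lambda/\epsilon)e^{-\gamma\epsilon\sqrt m/d}$ fails at $\epsilon=8K$, for every mechanism. Hence no choice of constants works for all $\epsilon$.*

*Proof.* Let $D=\{0,1\}$. Let $f$ equal $1$ on lists of even length that contain a $1$, and $0$ on all other lists, so that $d=\Lambda=1$. Take $m$ even and large, and $n=m(m+1)$. Samples have odd size $m+1$, so $f$ vanishes on all of them. Thus Definition 1.2 holds with $r=0$ on $x=(0,\dots,0)$, where $f(x)=0$. It holds with $r=1$ on the neighbor $y=(1,0,\dots,0)$, where $f(y)=1$.

Suppose that an $\epsilon$-differentially private $\mathcal A$ meets the bound. Then $\mathbb E|\mathcal A(y)-1|\le\frac18+o(1)\le\frac14$, and Markov's inequality gives $\Pr[\mathcal A(y)\ge\frac12]\ge\frac12$. By privacy, $\Pr[\mathcal A(x)\ge\frac12]\ge e^{-\epsilon}/2$, so $\mathbb E|\mathcal A(x)|\ge e^{-\epsilon}/4$. But the bound for $x$ tends to $0$ as $m\to\infty$, a contradiction. □

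## References

[1] M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[2] G. Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023. We refer to the full version, arXiv:2302.08661.

[3] B. Cyphers and K. Veeramachaneni. AnonML: Locally private machine learning over a network of peers. In *DSAA*, pages 549–560, 2017.

[4] Y. Dagan and V. Feldman. PAC learning with stable and private predictions. In *COLT*, 2020. arXiv:1911.10541.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[6] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. In *COLT*, 2017. arXiv:1706.05069.

[7] P. Frankl and A. Kupavskii. The Erdős Matching Conjecture and concentration inequalities. arXiv:1806.08855, 2018.

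[8] K. Fukuchi, C.-M. Yu, A. Haishima, and J. Sakuma. Locally differentially private minimum finding. arXiv:1905.11067, 2019.

[9] M. Gaboardi, R. Rogers, and O. Sheffet. Locally private mean estimation: Z-test and tight confidence intervals. In *AISTATS*, pages 2545–2554, 2019.

[10] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? In *FOCS*, 2008.

[11] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[12] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[13] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, pages 75–84, 2007. Numbering follows the draft full version of May 17, 2011.

[14] K. Nissim, U. Stemmer, and S. Vadhan. Locating a small cluster privately. In *PODS*, 2016.

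[15] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In *STOC*, 2011.

[16] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. In *COLT*, 2026. arXiv:2510.00322.

[17] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

## A The Tail Bound

The proof uses one special case of the Chernoff bound.

**Fact A.1.** *Let $V_1,\dots,V_k$ be independent signs, each equal to $+1$ with probability at least $5/8$. Then $\Pr[V_1+\dots+V_k\le0]\le e^{-k/32}$.*

*Proof.* For $\lambda=\sqrt{3/5}<1$ we have $\mathbb E\,\lambda^{V_i}\le\frac58\lambda+\frac38\lambda^{-1}=\sqrt{15/16}\le e^{-1/32}$. By Markov's inequality and independence, $\Pr[\sum_iV_i\le0]\le\mathbb E\,\lambda^{\sum_iV_i}\le e^{-k/32}$. □
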